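# Accurate Bucketization against Adversaries Who Know the Distribution and the Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucketized table is $r$-robust if an adversary who knows every individual's prior cannot link anyone to a sensitive value with probability above $1/r$. Wong et al. asked for the $r$-robust table that answers counting queries most accurately. An algorithm that optimizes accuracy, however, leaks information through its own choices.

We determine the cost of closing this leak, up to logarithmic factors, for a binary attribute with one sensitive value and prior odds that differ by a bounded factor. The cost is that the privacy parameter is squared. We give a polynomial-time algorithm whose outputs are all $r$-robust against an adversary who knows the algorithm, under a frequency condition that is necessary up to a constant. For every table of $n$ tuples and every workload, its error is with high probability at most that of the best $R$-robust bucketization, where $R=O(r^2\log^2 n)$, plus a polylogarithmic multiple of the workload's hereditary discrepancy. For fixed $r$ and $2\le R\le r^2/128$, an excess error linear in $n$ is unavoidable, even for two queries.

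A second algorithm handles many sensitive values and arbitrary known priors bounded away from $1/(r+1)$ from below. When the table is drawn from these priors and the parameters are fixed, it attains the hereditary discrepancy up to polylogarithmic factors. It uses groups of size $r+1$ and suppresses polylogarithmically many tuples.

## 1 Introduction

An agency that releases medical or census records often wants every published statement to be true. Bucketization [2] makes this possible. The individuals are divided into anonymized groups, or *A-groups*. For each group the agency publishes the members' quasi-identifiers (QIs) and the multiset of their sensitive values. An analyst estimates a count by spreading each group's values evenly over its members.

**Example 1 (Query Accuracy).** Call an individual with the sensitive value a *carrier*. Consider the following cohorts.

| Cohort | Size | Carriers |
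|---|---|---|
| $D$ | $s$ | all members |
| $F_1$ and $F_2$ | $(R-1)s$ each | none |
| $P$ | much larger | $s$ scattered members |

An analyst asks for the numbers of carriers in $D\cup F_1$ and in $D\cup F_2$. Both answers are $s$. Publish $D\cup F_1$ as one group, $F_2$ together with the carriers of $P$ as a second, and the rest of $P$ as a third. No group has carrier frequency above $1/R$, and both estimates are exact. □

**Example 2 (Knowledge of the Algorithm).** An adversary who knows how this grouping was chosen concludes that all members of $P$ in the second group are carriers. This is a minimality attack [3].

To push that belief down to $1/r$, each of these carriers needs about $r$ companions from $P$. The estimated count on $P$ then rises from $s/R$ to about $rs/R$. The two answers stay correct only if the estimated counts on $P$ and $D$ agree, and the latter cannot exceed $s/r$. This suggests that $R$ must be of order $r^2$. Theorem 3 makes the argument rigorous. □

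Wong et al. [1] defined $r$-robustness and posed the problem of achieving it with the least information loss, which they measured by query error. Their algorithm ART has no error guarantee, and their probability formula disregards what the choice of grouping reveals. One can remove this leak by making the algorithm symmetric within groups (compare [4]). We show that exact symmetry can force errors of order nearly $\sqrt n$.

Our method separates hiding from fitting. A single noisy measurement of the query answers is used to sort the individuals into pools, and each carrier is hidden among random companions from its pool. The resulting small groups are then diluted with non-carriers until the estimates fit. The main task is to choose the pools so that a good fit remains possible on every table.

The paper makes three contributions.

- First, for one sensitive value and boundedly different priors, Algorithm PAD is $r$-robust and competes on every table with the best $O(r^2\log^2n)$-robust bucketization (Theorem 1).
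- Second, the exponent 2 is optimal for all algorithms, whatever their running time (Theorem 3).
- Third, for many sensitive values and tables drawn from known priors, Algorithm STEER achieves small error with groups of size $r+1$, at the price of some suppression (Theorem 2).

## 2 Problem Definition

A table is a vector $x=(x_1,\dots,x_n)$ of values. The QIs are public. The adversary regards the $x_t$ as independent with priors $p_t$, and knows the algorithm but not its coins.

**Definition 1 ($r$-robustness).** Let $r\ge2$. An algorithm is *$r$-robust* on a set of tables if every output $T^*$ that these tables can produce satisfies
$$p(t:a):=\Pr[x_t=a\mid T^*]\le 1/r$$
for every individual $t$ and every sensitive value $a$.

Except in Section 4.3, $x_t\in\{0,1\}$ and only the value 1 is sensitive, as in the experiments of [1]. We write $h=\sum_t x_t$. Every bucketization reveals $h$. The priors are *$\lambda$-similar* if the odds $p_t(1)/p_t(0)$ are positive, finite and within a factor $\lambda$ of one another. Priors based on fewer QI attributes are averages of the original ones, so they are $\lambda$-similar too.

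A *workload* is a nonzero matrix $Q\in\{0,1\}^{d\times n}$ with one row per query. The *estimate* $\hat x_t$ is the carrier frequency of the A-group containing $t$. The *error* is $\|Q(\hat x-x)\|_\infty$.

**Definition 2 (Benchmark).** $\mathrm{OPT}_R(x)$ is the least error of a bucketization of $x$ whose carrier frequencies are all at most $1/R$. It is $\infty$ if there is none. Its fractional relaxation is
$$\mathrm{OPT}^*_R(x)=\min_{m\in\mathcal P_{1/R}}\|Q(m-x)\|_\infty\le \mathrm{OPT}_R(x),$$
where $\mathcal P_c=\{m\in[0,c]^n:\sum_t m_t=h\}$.

A group's frequency is the average posterior of its members. Hence the benchmark covers every $R$-robust bucketization, whether robustness is taken in our sense or in that of [1].

Let $\gamma=\gamma_2(Q)\ge1$ be the least number such that $Q_{it}=\langle u_i,v_t\rangle$ for vectors with $\|u_i\|\le\gamma$ and $\|v_t\|\le1$. The hereditary discrepancy $\operatorname{herdisc}(Q)$ is the maximum, over column sets $J$, of $\min_{\chi\in\{\pm1\}^J}\|Q_J\chi\|_\infty$. By [6],
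$$\gamma=O(\operatorname{herdisc}(Q)\log 2d).$$
Always $\gamma\le\sqrt d$. For range queries on a fixed number $j$ of attributes, $\gamma=O(\log^j n)$ [6].

Using semidefinite programming and one extra coordinate, we fix a factorization in dimension $O(n)$ with $\|v_t\|\le1$ and $\|u_i\|\le2\gamma$. The extra coordinate supplies a vector $u_0$ with $\|u_0\|\le2$ and $\langle u_0,v_t\rangle=1$ for all $t$.

Fix a failure probability $\beta\in(0,1/2)$ and put $\Lambda=c_0\ln(2nd/\beta)$. An event holds *w.h.p.* if it fails with probability at most $\operatorname{poly}(n,d)e^{-c\Lambda}$ for an absolute $c>0$. We intersect only polynomially many such events, and choose the absolute constant $c_0$ so that their total failure probability is at most $\beta/2$. Running times assume exact real arithmetic and sampling.

## 3 Probability Formulation

Given the output, the posterior probability of a table is proportional to
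$$\Pr[T^*\mid x]\prod_t p_t(x_t).\tag{1}$$
The formula of [1] replaces the first factor by the indicator that $x$ is consistent with $T^*$. We never compute (1). Instead, we give the adversary a more detailed *view* of the run and compare nearby tables. A bound that holds for every view also holds for $T^*$, by averaging.

**Lemma 1 (Exchange).** Suppose that, given a view, a set $G$ contains exactly $h_G$ tuples with value $a$. Suppose also that exchanging the values of two members of $G$ changes the posterior probability of a table by a factor at most $\Gamma$. Then each member has value $a$ with probability at most $\Gamma h_G/|G|$.

*Proof.* The exchange is a bijection on tables, so $\Pr[x_t=a]\le\Gamma\Pr[x_s=a]$ for $s,t\in G$. Sum over $s$. □

Robustness must hold for every output. Gaussian noise has unbounded likelihood ratios, so we add a rare Laplace term in each relevant direction.

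**Lemma 2 (Noise).** Let $0<\varepsilon\le1$, and let $\mathcal D$ be a set of polynomially many vectors of norm at most 2. Let
$$Z=\frac{4\sqrt\Lambda}{\varepsilon}\Big(g+\sum_{v\in\mathcal D\setminus\{0\}}b_v\ell_v\frac v{\|v\|}\Big),$$
where $g$ is standard Gaussian, each $b_v$ is Bernoulli with mean $e^{-\Lambda}$, each $\ell_v$ has density $e^{-|z|}/2$, and all are independent. Then:

- A shift by any $v\in\mathcal D$ changes the density of $Z$ by a factor at most $e^\varepsilon$.
- W.h.p. all $b_v$ vanish.
- For fixed $u$, w.h.p. $|\langle u,Z\rangle|\le4\Lambda\|u\|/\varepsilon$.

*Proof.* Only the first claim needs an argument. Let $\phi$ be the standard normal density and $\chi$ its convolution with the Laplace density. Put $\psi=(1-e^{-\Lambda})\phi+e^{-\Lambda}\chi$.

We have $|\chi'|\le\chi$ and, by Jensen's inequality, $\chi(z)\ge e^{-|z|}/6$. For $|z|\le2\sqrt\Lambda$ we have $|\phi'|\le2\sqrt\Lambda\,\phi$. For larger $|z|$ we have $|\phi'|\le e^{-\Lambda}\chi$, since $\Lambda$ is large. Thus $|(\ln\psi)'|\le2\sqrt\Lambda$ everywhere.

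This proves the claim for the Gaussian term plus the single term indexed by $v$. Convolution with the other terms preserves it. □

## 4 Algorithms for Data Publishing

### 4.1 Theoretical Properties

The first lemma lets us cancel a random error by many small adjustments.

**Lemma 3 (Absorption).** Let $C\succeq0$, $K\ge1$, $0<\varepsilon\le1$ and $\sigma^2=K\Lambda/\varepsilon^2$. Let $\zeta=\sum_j\zeta_j$, where the $\zeta_j$ are independent, centred and of norm at most 2, with
$$\sum_j\operatorname{Cov}\zeta_j\preceq6K(C+\sigma^2I).$$
Put $\theta=(C+\sigma^2I)^{-1}\zeta$. Then $\zeta-C\theta=\sigma^2\theta$, and for each fixed $v$, w.h.p. $|\langle v,\theta\rangle|\le\varepsilon\|v\|/2$.

In place of independence, it suffices that $\zeta_j=X_ja_j$ with fixed vectors $a_j$ and negatively associated scalars $X_j$.

*Proof.* Take $\|v\|=1$ and $w=(C+\sigma^2I)^{-1}v$. The terms $\langle w,\zeta_j\rangle$ are bounded by $2/\sigma^2$, and their variances sum to at most $6K/\sigma^2$. Apply Bernstein's inequality. Under negative association, split the sum according to the sign of $\langle w,a_j\rangle$. The moment generating function of each part is at most that of independent copies [7]. □

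**Lemma 4 (Sampling).** Let $0\preceq C_j\preceq I$ have polynomial dimension, with sum $C$, and let $\sigma^2\ge\Lambda$. Keep each $C_j$ independently with probability $\pi$, and let $C'$ be the sum of those kept. Then w.h.p.
$$\tfrac12(\pi C+\sigma^2I)\preceq C'+\sigma^2I\preceq\tfrac32(\pi C+\sigma^2I).$$

*Proof.* Conjugate by $(\pi C+\sigma^2I)^{-1/2}$. Each centred summand, and also the matrix variance, then has norm at most $1/\sigma^2$. The matrix Bernstein inequality [8] bounds the failure probability by $2e^{-c\sigma^2}$ times the dimension. □

**Lemma 5 (Rounding).** Suppose each item has a probability distribution on at most three vectors of norm at most 2. In randomized polynomial time one can choose a vector for each item so that, in any fixed unit direction, their sum is w.h.p. within $\sqrt\Lambda$ of the sum of the means.

*Proof.* Given vectors $a_j$ of norm at most 1 and $z\in[-1,1]^n$, the Gram–Schmidt walk [9] finds signs $\chi_j$ such that $\sum_j(\chi_j-z_j)a_j$ is $O(1)$-subgaussian. Use it once to choose between each item's first option and the conditional mean of the other two. Use it again to decide between those two. □

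The next lemma produces the pools. It will be applied to a public polytope that contains the unknown table. Property (a) then limits the density of carriers in a pool. Property (b) shows that a comparable estimate can be placed on every member of the pool.

**Lemma 6 (Peeling).** Let $\mathcal M\subseteq[0,1]^n$ be a nonempty polytope, $U$ a set of individuals, and $\tau_1,\dots,\tau_L>0$. Linear programming yields points $m^1,\dots,m^L\in\mathcal M$ and nonnegative vectors $g_1,\dots,g_{L+1}$ with sum $\mathbf 1_U$ such that, for $i\le L$:

(a) $\langle g_i,m\rangle\le\tau_i\|g_i\|_1$ for every $m\in\mathcal M$;

(b) if $g_{i+1}(t)>0$, then $m^i_t\ge\tau_i$.

*Proof.* Start with $\rho=\mathbf 1_U$. At stage $i$, take a saddle point $(m^i,a)$ of
$$\sum_t\rho_t\big(a_tm_t+(1-a_t)\tau_i\big),$$
maximized over $m\in\mathcal M$ and minimized over $a\in[0,1]^n$. Where $\rho_t>0$, minimality shows that $a_t>0$ implies $m^i_t\le\tau_i$, and that $a_t<1$ implies $m^i_t\ge\tau_i$.

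Put $g_i(t)=\rho_ta_t$. Maximality gives $\langle g_i,m\rangle\le\langle g_i,m^i\rangle\le\tau_i\|g_i\|_1$. Replace $\rho$ by $\rho-g_i$, which is supported where $m^i_t\ge\tau_i$. After stage $L$, set $g_{L+1}=\rho$. □

### 4.2 Algorithm PAD

The algorithm is called PAD, for **P**ool, **A**nonymize, **D**ilute. It uses $\lambda$ but not the priors themselves.

| Symbol | Value | Meaning |
|---|---|---|
| $q$ | $\lceil2\lambda r\rceil$ | size of a core |
| $L$ | $\lceil\log_2n\rceil$ | number of levels |
| $\alpha$ | $1/(2500qL)$ | frequency scale |
| $R$ | $\alpha^{-2}$ | parameter of the benchmark |
| $\tau_i$ | $2^{i-L}\alpha/4$ | density at level $i$ |
| $w_1,w_2,w_3$ | $4\alpha,\ 4\alpha^2,\ 0$ | target frequencies |
| $\eta$ | $16\gamma\Lambda$ | noise bound |

If $h>n/R$ or $h<8L\Lambda$, PAD publishes the whole table as one group. Otherwise it runs the steps below. It *gives up*, again publishing one group, if some step cannot be carried out. It also gives up on an independent coin of probability $\beta/2$.

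**Step 1 (Measuring).** Let $Y_i=(Qx)_i+\langle u_i,Z\rangle$, with $Z$ from Lemma 2 for $\mathcal D=\{v_s-v_t\}$ and $\varepsilon=1/2$. Find $b\in\mathcal P_{1/R}$ minimizing $\|Qb-Y\|_\infty$. Round $Rb$ to the indicator of a set $H$, using Lemma 5 with options $v_t$ and $0$. Put
$$\mathcal M=\{m\in\mathcal P_1:\|Qm-Y\|_\infty\le\eta\}.$$

**Step 2 (Pooling).** Apply Lemma 6 with $U$ the complement of $H$. Let $\bar m=\frac1L\sum_im^i$ and $S=\{t:\bar m_t>\alpha\}$. Place each individual $t$ independently, as follows.

- With probability $8qL\Lambda/n$, send $t$ to the *spare* pool.
- Otherwise, if $t\in H\cup S$, send $t$ to the *top* pool.
- Otherwise, send $t$ to pool $i\le L$ with probability $g_i(t)$, and to the top pool with probability $g_{L+1}(t)$.

Call pool $i$ *thin* if $\tau_i\|g_i\|_1<\Lambda$. Merge the thin pools into the spare pool.

**Step 3 (Anonymizing).** In each pool, give every carrier $q-1$ non-carriers as companions, disjointly and uniformly at random. A carrier and its companions form a *core*. Retain only the unordered family of cores, without marking their carriers. Individuals in no core are *free*. Each core of the spare pool becomes an A-group.

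**Step 4 (Diluting).** The *items* are the remaining cores and the free individuals. An item $e$ contains $h_e\in\{0,1\}$ carriers. Give each item a probability vector $(z_{e1},z_{e2},z_{e3})$, with $z_{e3}=0$ for cores, and put
$$W(z)=\sum_{e,j}z_{ej}w_j\mathbf 1_e,\qquad I_j(z)=\sum_ez_{ej}(w_j|e|-h_e).$$
Minimize $\|QW(z)-Y\|_\infty$ subject to $|I_1(z)|,|I_2(z)|\le8L\Lambda$. Round $z$ by Lemma 5, where option $j$ of item $e$ has the vector
$$\Big(w_j\sum_{t\in e}v_t,\ (w_j|e|-h_e)\mathbf 1_j\Big).$$
For $j=1,2,3$, merge the items that choose $j$ into one A-group.

**Theorem 1.** Let $\lambda\ge1$ and $r\ge2$. Algorithm PAD runs in polynomial time, and $R=O(\lambda^2r^2\log^2n)$.

1. On tables with $h\le n/(\lambda r)$, PAD is $r$-robust for all $\lambda$-similar priors simultaneously. Its outputs are also $r$-robust under the formula of [1].
2. For every table $x$, with probability at least $1-\beta$ its error is at most
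$$\mathrm{OPT}^*_R(x)+O\big((\gamma+\log n)\log(nd/\beta)\big).$$

*Proof.* See Appendix A. □

No bucketization is $r$-robust when $h>n/r$, so the frequency condition is necessary up to the factor $\lambda$. A publisher facing widely different priors can split the individuals into classes of 2-similar priors and run PAD on each. The frequency condition then applies to each class, and the error bounds add up.

**Corollary 1.** Suppose the $x_t$ are independent with unknown means $f_t\le1/(2R)$. Then with probability at least $1-2\beta$, PAD has error $O((\gamma+\log n)\log(nd/\beta))$.

*Proof.* W.h.p. $h\le\max(n/R,\Lambda)$. The error never exceeds $h$, so assume $h\le n/R$. Apply Lemma 3 with $\zeta=\sum(x_t-f_t)v_t$, $C=\sum f_tv_tv_t^\top$ and $K=\varepsilon=1$. W.h.p. the vector $m_t=f_t(1+\langle v_t,\theta\rangle)$ lies in $[0,1/R]^n$, with $\|Q(m-x)\|_\infty\le\gamma\Lambda$ and $|\sum m_t-h|\le\Lambda$. Correcting its total gives $\mathrm{OPT}^*_R(x)\le2\gamma\Lambda$. □

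### 4.3 Algorithm STEER

Now there are $k$ values, all sensitive, and the publisher knows the priors. Suppose $p_t(a)\le(1-\delta)/N$ for all $t$ and $a$, where $N\ge2$ is an integer and $\delta>0$. The priors need not be similar.

The error is maximized over queries and values, and a suppressed tuple has estimate zero. Here we take $\Lambda=c_0\ln(2ndk/(\beta\delta))$ and allow polynomial factors in $k$. This makes the total failure probability at most $\beta\delta/(2N)$.

Each individual will receive a *list* of $N$ values that contains the true one. Define a law $\nu_t$ on lists as follows. Draw $b\sim p_t$, and then draw a list by systematic sampling [10] with inclusion probabilities $(N-\delta)p_t+\delta\mathbf 1_b$. These probabilities lie in $[0,1]$ and sum to $N$. So $\nu_t$ has inclusion probabilities $Np_t$, and it is supported on at most $k^2$ lists.

Under the *base law*, $\ell\sim\nu_t$ and $a$ is uniform in $\ell$. Then $a\sim p_t$. Let $e_\ell$ be a coordinate vector reserved for the list $\ell$. With expectations under the base law, put
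$$\xi_t(\ell,a)=\tfrac1{\sqrt2}(v_t,e_\ell)\otimes\big(\tfrac1N\mathbf 1_\ell-\mathbf 1_a\big),\qquad \tilde\xi_t=\xi_t-\mathbb E[\xi_t\mid a],\qquad C_t=\mathbb E\,\tilde\xi_t\tilde\xi_t^\top .$$
The first part of $\xi_t$ records query error. The second records the imbalance of values among individuals with the same list.

Given $\varepsilon\in(0,1]$, set
$$\varepsilon'=\frac\varepsilon{24},\quad K=\frac{2N^2}{\delta^2},\quad\sigma^2=\frac{K\Lambda}{\varepsilon'^2},\quad T=\lceil\log_2n\rceil+1,\quad E=\frac{3K\Lambda\sqrt T}{\varepsilon'},\quad J=\Big\lceil\frac{2E}\varepsilon\Big\rceil.$$
Call $\theta$ *admissible* if $|\langle\theta,\tilde\xi_t(\ell,a)\rangle|\le2\varepsilon'$ for all possible $t,\ell,a$.

**Step 1 (Batching).** Put each individual independently in batch $j$ with probability $\pi_j$. Here $\pi_j=2^{-j}$ for $j<T$ and $\pi_T=2^{1-T}$. Let $C^{(j)}$ be the sum of $C_t$ over batch $j$, and let $C^{(T+1)}=0$.

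**Step 2 (Steering).** Start with $\theta_1=0$. An individual $t$ in batch $j$ with value $a$ receives a list $\ell\ni a$ with probability
$$\frac{\nu_t(\ell)}{Np_t(a)}\big(1+\langle\theta_j,\tilde\xi_t(\ell,a)\rangle\big).\tag{2}$$
Let $Y_j$ be the sum of $\xi_t$ over the batch, plus fresh noise $Z_j$. The noise comes from Lemma 2 with parameter $\varepsilon'$ and $\mathcal D=\{\xi_t(\ell,a)-\xi_t(\ell,a')\}$. Set
$$\theta_{j+1}=-(C^{(j+1)}+\sigma^2I)^{-1}(Y_j-C^{(j)}\theta_j),$$
and replace it by $0$ if it is not admissible.

**Step 3 (Grouping).** Let $n_\ell$ individuals have list $\ell$. If $n_\ell<NJ$, suppress them. Otherwise call $\ell$ *large*, and check that each of its values occurs among them $n_\ell/N\pm E$ times. Form $\lfloor n_\ell/N\rfloor-J$ groups uniformly at random, each with one tuple of each value, and suppress the remainder.

STEER publishes nothing if any check fails. It also publishes nothing on an independent coin of probability $\beta/2$.

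**Theorem 2.** Algorithm STEER runs in polynomial time, and every output satisfies $p(t:a)\le e^\varepsilon/N$ for all $t$ and $a$. If the table is drawn from the priors, then with probability at least $1-\beta$ it publishes groups of size $N$, suppresses $O(N\binom kNE/\varepsilon)$ tuples, and has error
$$O\Big(\big(\gamma+\tbinom kN/\varepsilon\big)E\Big),\qquad\text{where } E=O\Big(\frac{N^2\Lambda^{3/2}}{\delta^2\varepsilon}\Big).$$

*Proof.* See Appendix B. □

For integer $r$, the choice $N=r+1$ and $\varepsilon=1/(r+1)$ gives $r$-robustness in the sense of Definition 1. Groups with fewer than $r$ members can never be $r$-robust.

## 5 Lower Bounds

**Theorem 3.** Let $r$ and $R$ be integers with $2\le R\le r^2/128$. For infinitely many $n$ there is a workload of two queries with the following property. Take any bucketization algorithm that is $r$-robust, for identical priors, on the tables with $h\le n/r$. Then on some table with $\mathrm{OPT}_R=0$, its error is at least $n/(4r^9)$ with probability at least $3/4$.

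*Proof.* Use Example 1 with $s$ even and $|P|=r^8s$. Then $n\le2r^8s$ and $h=2s\le n/r$. Let $\mathcal F$ be the set of tables described there. All of them have $\mathrm{OPT}_R=0$. Let $\mathcal B$ be the set of tables with $2s$ carriers, at most $s/2$ of them in $P$. Then
$$|\mathcal F|\ge r^{8s},\qquad|\mathcal B|\le(2er^8)^{s/2}(eR)^{2s}\le|\mathcal F|/4 .$$

For an output $o$, put $f(o)=\sum_{x\in\mathcal F}\Pr[o\mid x]$, and define $b(o)$ in the same way from $\mathcal B$. If $x$ is uniform in $\mathcal F$, then $b(o)\ge f(o)$ has probability at most $\sum_ob(o)/|\mathcal F|\le1/4$.

Fix an output with $b(o)<f(o)$. Given $h$, the prior is uniform, so $\mathcal B$ has posterior probability at most $1/2$. The posterior expected number $\pi$ of carriers in $P$ is therefore at least $s/4$.

Suppose a group $G$ has $h_G$ carriers, $a_G$ members in $P$ and $o_G$ other members, and contributes $\pi_G$ to $\pi$. Then $h_G\ge\pi_G$, and robustness gives $a_G\ge r\pi_G$. Also $\sum_Go_G\le2Rs$. Summing over groups with $\pi_G>0$ and using Cauchy–Schwarz,
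$$\hat x(P)\ge\sum_G\frac{h_Ga_G}{a_G+o_G}\ge\sum_G\frac{r\pi_G^2}{r\pi_G+o_G}\ge\frac{r\pi^2}{r\pi+2Rs}\ge\frac{rs}{4r+32R}\ge\frac{2s}r .$$
The last step uses $R\le r^2/128$ and its consequence $r\ge16$.

All frequencies are at most $1/r$, so $\hat x(D)\le s/r$. The two estimated answers sum to $2s+\hat x(D)-\hat x(P)\le2s-s/r$. Hence one of them is off by at least $s/(2r)\ge n/(4r^9)$. Averaging over $\mathcal F$ gives a single table. □

Discrepancy is a separate obstacle, and it affects even the benchmark.

**Proposition 1.** Let $0<\rho\le1/2$, and suppose $\operatorname{herdisc}(Q)>4/\rho$. There is a set $J$ of at least $4/\rho$ individuals with the following property. For every table on $J$ with at least $\rho|J|$ carriers, every estimate with entries in $[0,1/2]$ has error
$$\Omega\Big((\operatorname{herdisc}(Q)-4/\rho)\sqrt{\rho/(\log2n\,\log2d)}\Big).$$

*Proof.* We use Bansal's random walk [11]. Suppose every set $J$ of at least $4/\rho$ individuals has such a table and estimate with error at most $\Delta$. Then $z_J=x-\hat x$ satisfies $\|z_J\|_2^2\ge\rho|J|/4$ and $\|Qz_J\|_\infty\le\Delta$.

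To colour any set of columns, start from $\chi=0$. Let $J$ be the set of coordinates with $|\chi_t|<1$. While $|J|\ge4/\rho$, move to $\chi\pm az_J$ with a fair sign, where $a$ is the largest step that keeps both points in the cube. Each step fixes a coordinate with probability at least $1/2$, so the walk ends almost surely.

While $|J|\in(m/2,m]$, the quantity $\|\chi\|_2^2$ gains at most $m$ in total. It gains at least $a^2\rho m/8$ per step in expectation. Hence, with probability at least $1/2$, the whole walk has $\sum a^2\le\tau:=16(1+\log_2n)/\rho$.

For each query, $\exp(y(Q\chi)_i-y^2\Delta^2\sum a^2/2)$ is a supermartingale for every real $y$. So with positive probability $\|Q\chi\|_\infty\le\Delta\sqrt{2\tau\ln8d}$ at the end. Rounding the remaining coordinates costs at most $4/\rho$. □

By Chebyshev's inequality, a table on $J$ drawn with all priors equal to $2\rho$ has enough carriers with probability at least $1/2$. For fixed parameters, the errors in Corollary 1 and Theorem 2 are thus optimal up to polylogarithmic factors, in the worst case over sub-tables.

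Finally, call an algorithm *symmetric* if each output has the same probability on all tables consistent with it. This is the case in which (1) reduces exactly to the formula of [1].

**Proposition 2.** Let the individuals be the $n=2^d$ binary strings of length $d$, and let query $i$ select those whose $i$th bit is 1. Let the table be uniform among those with $h$ carriers. Every symmetric algorithm with frequencies at most $1/2$ has mean squared error at least $h/(4d)$ on some query.

*Proof.* Given the output, the carriers are placed uniformly and independently within the groups. Let $f_{Gi}$ be the fraction of group $G$ selected by query $i$. The members are distinct strings, so $\sum_if_{Gi}(1-f_{Gi})\ge\frac12(1-1/|G|)$. The conditional variances of the true answers sum to
$$\sum_{G:\,h_G>0}\frac{h_G(|G|-h_G)}{|G|-1}\sum_if_{Gi}(1-f_{Gi})\ge\frac h4.\qquad\square$$

On this workload, with all priors equal to $1/(2R)$ and $r$ fixed, symmetric algorithms have root mean squared error $n^{1/2-o(1)}$. With probability $1-O(1/n)$, PAD has error $O(\log^2n)$.

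## 6 Related Work

The problem and the notion of $r$-robustness come from [1]. We do not use Theorem 1 of that paper, which can fail when there are three or more values. For instance, take two tuples with priors $(0.1,0.01,0.89)$ and $(0.1,0.89,0.01)$ in a group holding the first two values. The hypothesis holds for the first value with $r=2$, yet one posterior is $89/90$.

Attacks based on knowledge of the algorithm were studied in [3]. Xiao, Tao and Koudas [4] gave algorithms that resist them, and Cormode et al. [5] bounded their effect on several families of methods. Other work treats logical background knowledge [12] or value-dependent thresholds [13, 14]. We know of no earlier algorithm that resists these attacks and approximates the optimal query error of bucketization for arbitrary workloads.

Errors governed by discrepancy are known under differential privacy [15, 16, 17], where the published answers are perturbed. Step 1 of PAD uses a correlated Gaussian mechanism of the kind studied in [17], and Proposition 1 is close to the reconstruction bounds of [16]. The additional requirement here is that the release be a truthful grouping whose ordinary estimate is accurate.

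Several of our tools have precedents. Lemma 2 shares its aim with the purification of approximate differential privacy [18]. Lemma 3 is a ridge form of survey calibration [19]. The duality in Lemma 6 resembles the minimax proof of the hard-core lemma [20]. The feedback rule (2) is inspired by online thinning [21] and the self-balancing walk [22].

## 7 Conclusion

For one sensitive value and boundedly different priors, protection against an adversary who knows the algorithm squares the privacy parameter of the accuracy benchmark. This holds up to a factor $O(\log^2n)$ and an additive discrepancy term. For many values and tables drawn from known priors with some slack, groups of size $r+1$ suffice once limited suppression is allowed.

We have not determined whether the factor $\log^2n$ is needed, or whether Theorem 1 extends to tables in which all values are sensitive. Our constants are large, and we make no claim about performance at practical table sizes.

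## Appendix A: Proof of Theorem 1

PAD consists of sampling, rounding and $O(L)$ linear programs, so it runs in polynomial time. If $h>n/R$, the accuracy claim is vacuous. If $h<8L\Lambda$, the error is at most $h$. In both cases Lemma 1 bounds the posteriors by $\lambda h/n$.

Now fix any table with $8L\Lambda\le h\le n/R$. We prove accuracy first, because the privacy argument needs failures to be rare on every table.

By Lemma 2, w.h.p. $\|Y-Qx\|_\infty\le\eta$. Then $x\in\mathcal M$ and $\|Q(b-x)\|_\infty\le\mathrm{OPT}^*_R(x)+2\eta$. By Lemma 5, w.h.p.
$$\|Q(\alpha^2\mathbf 1_H-x)\|_\infty\le\mathrm{OPT}^*_R(x)+O(\gamma\Lambda),\qquad\big||H|-Rh\big|\le2\sqrt\Lambda.\tag{3}$$
Condition on such an outcome of Step 1.

**Lemma 7.** W.h.p. the following statements hold, and consequently Step 3 can be carried out.

(i) Each non-thin pool $i$ has at least $\Lambda$ members and carrier density at most $4\tau_i$.

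(ii) The top pool has at least $\Lambda$ members and carrier density at most $4\alpha^2$.

(iii) The spare pool has at most $4L\Lambda$ carriers and at least $4qL\Lambda$ members.

*Proof.* The probability of being sent directly to the spare pool is at most $q/R<0.01$. We apply Chernoff bounds to the following means.

(i) Since $x\in\mathcal M$, Lemma 6(a) bounds the mean number of carriers by $\tau_i\|g_i\|_1$, which is at least $\Lambda$. Since $\bar m\in\mathcal M$, it also gives
$$g_i(S)\le\langle g_i,\bar m\rangle/\alpha\le\|g_i\|_1/4.$$
So w.h.p. the pool has at most $2\tau_i\|g_i\|_1$ carriers and at least $\|g_i\|_1/2\ge\Lambda$ members.

(ii) W.h.p. the top pool has at least $|H|/2\ge Rh/4$ members. It has at most $h$ carriers.

(iii) The mean number of carriers is at most $L\Lambda+8qL\Lambda/R\le2L\Lambda$. The mean size is at least $8qL\Lambda$.

Every pool therefore has carrier density at most $1/q$. □

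Condition on such pools.

**Lemma 8.** W.h.p. the program in Step 4 has a feasible point $z$ with
$$\|Q(W(z)-x)\|_\infty\le\mathrm{OPT}^*_R(x)+O((\gamma+L)\Lambda).$$

*Proof.* The point that we construct may depend on $x$, since only its existence is needed.

*The target.* Put $\kappa=68\alpha^2$ and
$$\mu=(1-\alpha-\kappa)\alpha^2\mathbf 1_H+\alpha\bar m+\kappa x .$$
By (3) and $\bar m\in\mathcal M$,
$$\|Q(\mu-x)\|_\infty\le\mathrm{OPT}^*_R(x)+O(\gamma\Lambda),\qquad\Big|\sum_t\mu_t-h\Big|\le\Lambda.\tag{4}$$
We use the following bounds on $\mu$.

- Every individual has $\mu_t\le2\alpha$, and every carrier has $\mu_t\ge\kappa$.
- A non-carrier outside $S$ has $\mu_t\le2\alpha^2$. A carrier outside $H\cup S$ has $\mu_t\le69\alpha^2$.
- Since $|S|\le h/\alpha$, the non-carriers in $S$ have total $\mu$-mass at most $2\alpha h$.
- Pool 1 is thin. So by Lemma 6(b), a member of a non-thin pool $i$ has $\mu_t\ge\alpha\tau_i/(2L)$.
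- A member of the top pool lies in $H\cup S$ or has $m^L_t\ge\alpha/4$. In either case $\mu_t\ge\alpha^2/(4L)$.

*Weights on cores.* For each carrier $t$ outside the spare pool, give every member of its core the weight $\mu_t$. We must compensate for the weight that this places on the companions.

For the analysis, toss a fair coin for each non-carrier outside the spare pool. Choose the companions uniformly among the heads whenever the pool has enough heads, and among all its non-carriers otherwise. By symmetry, this reproduces the law of Step 3.

W.h.p. the heads make up at least a quarter of each of these pools. Put $C=\sum_{\text{tails}}\mu_sv_sv_s^\top$. By Lemma 4, w.h.p.
$$\sum_{\text{heads}}\mu_sv_sv_s^\top\preceq3(C+\Lambda I).\tag{5}$$
Condition on such coins.

For a head $s$, let $c_s$ be the weight of its core, or $0$ if $s$ is free. It is a companion with probability at most $4q\alpha\le1/2$. By Lemma 7 and the bounds on $\mu$,
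$$\mathbb Ec_s\le4q\cdot4\tau_i\cdot69\alpha^2\le\frac{\alpha\tau_i}{2L}\le\mu_s\quad\text{in pool }i,$$
$$\mathbb Ec_s\le4q\cdot4\alpha^2\cdot2\alpha\le\frac{\alpha^2}{4L}\le\mu_s\quad\text{in the top pool}.$$

*Weights on free individuals.* Give a free head the weight
$$y_s=\frac{\mu_s-\mathbb Ec_s}{\Pr[c_s=0]}\in[0,2\mu_s].$$
Every head then has expected weight $\mu_s$. Put
$$\zeta=\sum_{\text{heads}}\big(c_s+y_s\mathbf 1[c_s=0]-\mu_s\big)v_s,\qquad\theta=(C+\Lambda I)^{-1}\zeta .$$

Within a pool, $(c_s)$ is a uniform permutation of a fixed vector, and different pools are independent. So the family $(c_s)$ is negatively associated [7]. The same holds for $(y_s\mathbf 1[c_s=0])$, whose entries are nonincreasing functions of the $c_s$. In both families the entry for $s$ lies in $[0,1]$ and has mean at most $\mu_s$, hence variance at most $\mu_s$.

Apply Lemma 3 to each family, using (5) and $K=\varepsilon=1$. W.h.p. $|\langle v,\theta\rangle|\le\|v\|$ for every $v$ among the $v_s$ and $u_0,\dots,u_d$.

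Give each tail the weight $y_s=\mu_s(1-\langle v_s,\theta\rangle)\in[0,2\mu_s]$. Give each free member of the spare pool the weight $y_s=\mu_s$. Let $W$ be the vector of all these weights, equal to zero on the spare cores. Summing over individuals outside the spare cores,
$$\sum_t(W_t-\mu_t)v_t=\zeta-C\theta=\Lambda\theta .$$
The spare cores have $\mu$-mass at most $2\alpha\cdot4qL\Lambda\le\Lambda$. Together with (4), this gives the required error bound for $W$, and also $|\sum_tW_t-h|\le4\Lambda$.

*Realizing the weights.* For the core $e$ of a carrier $t$, set
$$z_{e1}=\frac{\mu_t-w_2}{w_1-w_2}\in[16\alpha,1],\qquad z_{e2}=1-z_{e1}.$$
For a free individual $s$, set
$$z_{s1}=\varphi_sy_s/w_1,\qquad z_{s2}=(1-\varphi_s)y_s/w_2.$$
Here $\varphi_s=1$ on $S$, and $\varphi_s$ equals a common value $\varphi\in[0,1]$ elsewhere. We always have $y_s\le w_1$, and $y_s\le w_2$ outside $S$. Thus $z_{s1}+z_{s2}\le1$, and $W(z)=W$ for every $\varphi$.

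The number of cores among the items lies between $h-4L\Lambda\ge h/2$ and $h$. The sum $I_1+I_2$ equals $\sum_tW_t$ minus this number, so $|I_1+I_2|\le8L\Lambda$. At $\varphi=0$,
$$I_1\le4\alpha h-(1-4\alpha q)\cdot16\alpha\cdot h/2\le0.$$
At $\varphi=1$ we have $I_2\le0$. If $I_1\ge0$ at $\varphi=1$, choose $\varphi$ so that $I_1=0$. Otherwise take $\varphi=1$, where both quantities are nonpositive. In either case both constraints hold. □

**Accuracy.** Since $\|Y-Qx\|_\infty\le\eta$, the optimum of the program satisfies the bound of Lemma 8 with an extra $2\eta$. W.h.p. rounding changes each query by at most $2\gamma\sqrt\Lambda$, and each $I_j$ by at most $\sqrt\Lambda$.

On the $j$th merged group, the actual estimate differs from the constant $w_j$ by exactly $|I_j|$ in $\ell_1$ norm. The spare cores contribute total estimate at most $4L\Lambda$. Adding the probability $\beta/2$ of the independent coin proves part 2.

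**Privacy.** The analysis above applies to every table with $h$ carriers. On each of them, PAD gives up with probability between $\beta/2$ and $\beta$. When it gives up, let the view consist only of this fact and $h$. Lemma 1 with $\Gamma=2\lambda$ bounds every posterior by $2\lambda/R\le1/r$.

Otherwise, let the view contain $\sum_tx_tv_t+Z$, the set $H$, the pools, the cores and the final groups. A consistent table has one carrier in each core and none elsewhere. Only two factors in the likelihood of the view involve the table.

- The probability of the cores depends only on the pool sizes and their carrier counts. It is the same for all consistent tables.
- The noise density changes by a factor at most $e^{1/2}<2$ when a carrier moves within its core, by Lemma 2.

Such a move changes the prior by a factor at most $\lambda$. Lemma 1 bounds the posteriors in a core by $2\lambda/q\le1/r$. Free individuals have posterior zero.

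Finally, every published group has frequency at most $1/(\lambda r)$. Lemma 1 with $\Gamma=\lambda$ gives robustness under the formula of [1]. □

## Appendix B: Proof of Theorem 2

At most $nk^2$ lists can occur, so the dimension and the running time are polynomial. We have $\|\xi_t\|\le1$. Under the base law, $\mathbb E[\xi_t\mid\ell]=0$.

**Lemma 9.** Under the base law, $\mathbb E\,\xi_t\xi_t^\top\preceq(N^2/\delta^2)\,C_t$.

*Proof.* Fix $w$, and put $f=\langle w,\xi_t\rangle$ and $g(a)=\mathbb E[f\mid a]$. Both have mean zero. We have $\mathbb E[g\mid\ell]=\langle g,\mathbf 1_\ell\rangle/N$. Its conditional mean, given the auxiliary value $b$ in the definition of $\nu_t$, is $\delta g(b)/N$. So in $L^2$ norm, $\|\mathbb E[g\mid\ell]\|\ge\delta\|g\|/N$.

Since $\mathbb E[f\mid\ell]=0$,
$$\|g\|^2=\mathbb E\big[f\,(g-\mathbb E[g\mid\ell])\big]\le\|f\|\,\|g\|\sqrt{1-\delta^2/N^2}.$$
Hence $w^\top C_tw=\|f\|^2-\|g\|^2\ge(\delta^2/N^2)\|f\|^2$. □

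**Accuracy.** Let the table be drawn from the priors. We have $\pi_j\le2\pi_{j+1}$ for $j<T$, and $\pi_T\le1/n$. So Lemma 4 gives w.h.p.
$$C^{(j)}\preceq6(C^{(j+1)}+\sigma^2I)\qquad(1\le j\le T).\tag{6}$$
Condition on such batches.

Given the earlier batches, the vectors $\xi_t$ in batch $j$ are independent. By (2) and Lemma 9, each has mean $C_t\theta_j$ and covariance at most $KC_t$. Let $\zeta_j$ be their centred sum, and put $B_j=(C^{(j+1)}+\sigma^2I)^{-1}$. The proposed next vector is
$$\theta_{j+1}=-B_j(\zeta_j+Z_j).$$
Consider its inner product with a fixed $v$. By (6) and Lemma 3, w.h.p. the first part contributes at most $\varepsilon'\|v\|/2$. By Lemma 2, w.h.p. the second contributes at most $4\varepsilon'\|v\|/K\le\varepsilon'\|v\|/2$. Since $\|\tilde\xi_t\|\le2$, w.h.p. every proposed vector is admissible. In that case
$$\sum_t\xi_t=\sum_{j=1}^T\sigma^2B_j\zeta_j-\sum_{j=1}^T(I-\sigma^2B_j)Z_j .$$

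Fix a unit direction. Exposing one individual at a time, the first sum is a martingale. Its increments are at most 2, and by (6) its total conditional variance is at most $6K\sigma^2T$. Freedman's inequality [23] bounds it w.h.p. by $\sigma\sqrt{KT\Lambda}=K\Lambda\sqrt T/\varepsilon'$.

W.h.p. the second sum equals its Gaussian part, which is at most $4\Lambda\sqrt T/\varepsilon'$. The total is therefore at most $2E/3$.

Apply this in the coordinate directions $(\ell,a)$. Every value count is within $E$ of $n_\ell/N$, so all checks pass, and $J\ge E$ ensures that the groups can be formed. Next apply it in the query directions. The estimates $\mathbf 1_\ell/N$ have error at most $2\gamma E$.

Each list loses fewer than $N(J+1)$ tuples to suppression. This adds at most $\binom kN(J+1)$ to the error.

**Privacy.** A check fails with probability at most $\beta\delta/(2N)$, and the coin alone causes an empty output with probability $\beta/2$. So when nothing is published, every posterior is at most $p_t(a)+\delta/N\le1/N$.

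Otherwise, let the view contain the batches, all lists, all $Y_j$, the groups, and the value counts for each large list. The view determines every $\theta_j$. The probability of the grouping is the same for all consistent tables.

In the posterior weight of a table, the prior $p_t(a)$ cancels the denominator of (2). What remains is the product of the factors $1+\langle\theta_j,\tilde\xi_t\rangle$ and the noise densities. Changing one value within its list changes this product by a factor at most
$$\frac{1+2\varepsilon'}{1-2\varepsilon'}\,e^{\varepsilon'}\le e^{6\varepsilon'}=e^{\varepsilon/4}.$$

There are three kinds of individuals.

- If the list is not large, the value can be changed freely within it. The posterior is at most $e^{\varepsilon/4}/N$.
- In a published group, Lemma 1 gives the bound $e^{\varepsilon/2}/N$.
- The suppressed remainder of a large list has $M\ge NJ$ members. Each value occurs in it at most $M/N+E\le(1+\varepsilon/2)M/N$ times. Lemma 1 gives the bound $e^{\varepsilon}/N$. □
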